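# Metered Consent Is Asymptotically Optimal for Data Marketplaces with Endogenous Privacy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a platform should run a data marketplace in which users pay for a service by letting their data reach third-party buyers. Sen, Wang and Ziani analyzed one rule, uniform random sampling, for privacy costs that are linear in the number of buyers. We optimize over all mechanisms, and we let the cost be a private valuation times an arbitrary monotone function of the *set* of buyers, driven by independent private attitudes toward them.

We show that it is enough to count. In a *metered plan*, each buyer carries points, each user chooses who receives her data, and her service depends only on her point total. Suppose that some mechanism sells the average user's data to $m$ buyers, possibly after observing every attitude. Then metered plans reproduce its sales, buyer by buyer, with total shortfall $O(m^{2/3}\log^{1/3}m)$, and users of every valuation keep a $1-m^{-2}$ fraction of their expected utility. The constant is absolute. We also prove that the exponent $2/3$ is optimal among all mechanisms that do not observe the attitudes.

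## 1 Introduction

Many online services are paid for with data. A user joins at no charge, and the platform passes her record to advertisers, brokers and model builders. What this costs her depends on where the record goes, so the platform's sales affect who is willing to join.

Sen, Wang and Ziani [21] modeled this feedback and computed the participation equilibria that result from each price. In their model, a user's cost is proportional to the number of buyers who obtain her data. Buyers sample users uniformly, and a user can only join or stay away. This leaves a design question open: *how much data can such a marketplace sell with its users' consent, and under what rule?*

The question is hardest when the identity of the buyers matters. A user may be content to share with a hospital but not with an insurer. Two buyers may be harmless separately and harmful together, or a second disclosure may add nothing to the first. The platform then faces a multidimensional screening problem with arbitrary complements and substitutes, and its only reward is a service of bounded value.

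We solve this problem up to a lower-order term, and we determine the exponent of that term. The cost of a given set of buyers need not concentrate. However, the *number* of buyers that a user can tolerate at a given cost always does, and a plan that asks only for a number can exploit this.

**Summary of contributions:**

- Section 2 extends the model of [21] to set-dependent costs and general mechanisms, and defines metered plans.
- Section 3 bounds the sales of every mechanism in terms of a single concave curve.
- Section 4.1 contains the main result, that metered plans simulate every mechanism with shortfall $O(m^{2/3}\log^{1/3}m)$. This gives asymptotically optimal revenue under any buyer budgets, with a unique participation equilibrium.
- Section 4.2 proves the same bound when users are paid in cash.
- Section 4.3 shows that no mechanism, however complex, can improve the exponent $2/3$.

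**Related work:** Markets for privacy were studied by Ghosh and Roth [11], and sales to many buyers by Gkatzelis, Aperjis and Huberman [12]. In [9, 21], users are rewarded with a service. In each of these works, a user's privacy cost is described by very few parameters.

The closest result is due to Armstrong [3]. He showed that simple tariffs are nearly optimal for a firm with many products when utility is additively separable and tastes are independent up to a common scalar. We borrow his decomposition of types and the idea of comparing with a seller who observes the independent part. Laws of large numbers also underlie results on bundle-size pricing [1] and quotas [13], and Frick, Iijima and Ishii [10] compare mechanisms by their convergence rates. Our costs need not be separable, and our bounds are uniform over all instances.

For selling independent items, simple mechanisms achieve constant factors with additive [4] and subadditive [20] valuations. Our independence assumption is that of [20], without subadditivity. In delegated choice [14], Abdi et al. [2] show that a threshold on total value achieves a constant factor under any downward-closed constraint. A metered plan with one nontrivial tier is such a threshold. Chan and Chen [8] and Neogi, Pashkovich and Swamy [18] give worst-case approximations for procuring several units or items per seller under a cap on rewards. In our Bayesian model the ratio tends to one, despite a common private valuation and the difficulty of exact multidimensional optimization [19].

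Our proof uses the concentration inequality of Boucheron, Lugosi and Massart [6, 7] and the envelope argument of Myerson [17]. It also uses the idea that a menu with $n$ options loses order $1/n^2$ [5, 22], which we establish without smoothness or regularity. Our safety margins play the role of the discounts of Madarász and Prat [16]. Their square-root loss would suggest the exponent $3/4$ here. To our knowledge, both the guarantee for arbitrary monotone costs and the exponent $2/3$ are new.

## 2 Model

**Users:** There is a non-atomic population of mass $N$, and there are $K$ buyers. A user has a private *valuation* $v\in[0,1]$ with distribution function $F$, which may have atoms. She also has private *attitudes* $y=(y_1,\dots,y_K)$. Each $y_k$ has finite support, whose size plays no role in our bounds. If the set $S$ of buyers receives her data, her privacy cost is $v\,h(S;y)$. We call $h$ the *harm*.

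**Assumption 2.1.**

1. The variables $v,y_1,\dots,y_K$ are independent.
2. The harm $h(S;y)$ depends on $y$ only through $(y_k)_{k\in S}$.
3. We have $0=h(\emptyset;y)\le h(S;y)\le h(S';y)<\infty$ whenever $S\subseteq S'$.

The cost in [21] is the case $h(S;y)=|S|$. As in that paper, sharing may be random. For a lottery $\sigma$ over sets, let $h(\sigma;y)$ be the expected harm and let $x_k(\sigma)=\mathbb P_{S\sim\sigma}[k\in S]$.

When a fraction $\alpha$ of users joins, full service is worth $Q(\alpha)\ge0$, where $Q$ is nondecreasing and $Q(1)>0$. A user with lottery $\sigma$ and service level $q\in[0,1]$ has utility
$$q\,Q(\alpha)-v\,h(\sigma;y).$$
Staying away gives utility zero.

**Platform:** The platform knows $h$ and the distribution of types. A *mechanism* is a measurable assignment of pairs $(\sigma,q)$ to types $(v,y)$ such that every type has nonnegative utility and no type prefers another type's pair. An *informed mechanism* observes $y$, so it only has to deter misreports of $v$. Every mechanism is also an informed mechanism.

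Let $x_k$ be the fraction of all users whose data reaches buyer $k$. We call $x$ the *sales vector* and $m=\sum_kx_k$ the *volume*. We write $U(v)$ for the utility of valuation $v$, averaged over $y$.

**Buyer behavior:** Buyer $k$ pays $P$ per unit mass of data and accepts data up to his budget $B_k$. A sales vector *respects budgets* if $PNx_k\le B_k$ for all $k$. Its revenue is then $PNm$.

**Definition 2.1 (Metered plan).** A metered plan consists of points $w\in[0,1]^K$, tiers $0=s_0<s_1<\dots<s_r$, and service levels $0\le q_0\le\dots\le q_r\le1$. A user receives service $q_j$ in exchange for any lottery $\sigma$ over subsets of $\{k:w_k>0\}$ with $w\cdot x(\sigma)\ge s_j$.

When every $w_k=1$, service depends only on the expected number of buyers who receive the user's data. Ties are broken toward joining, as in [21], then toward the higher tier, and then by any fixed rule.

**Summary of interactions:** A *metered marketplace* operates in three stages.

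1. The platform splits users at random into finitely many cohorts and posts one metered plan per cohort.
2. Each user decides whether to join and, if she does, selects a tier and a lottery.
3. The lotteries are drawn, and buyers pay for the data they receive.

## 3 Equilibrium Conditions and the Tolerance Curve

### 3.1 Equilibrium Conditions

**Claim 3.1.** In a metered marketplace, $\alpha=1$ is the unique participation equilibrium. Moreover, the sales and utilities of any mechanism at any participation rate are also attained by a mechanism with benefit $Q(1)$. The same holds for informed mechanisms.

*Proof.* Tier $0$ requires no sharing, so it gives nonnegative utility at every $\alpha$. Hence everyone joins. For the second statement, multiply all service levels by $Q(\alpha)/Q(1)$. ∎

Here $\alpha$ counts members, as in [21], whatever their service level. From now on we fix the benefit $\mathcal Q=Q(1)$.

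### 3.2 The Tolerance Curve

Fix points $w\neq0$ and let $\omega=\sum_kw_k$. For $t\ge0$, define
$$W_y(t)=\max\{w\cdot x(\sigma):h(\sigma;y)\le t\},\qquad \mu(t)=\mathbb E_y W_y(t).$$
We call $\mu$ the *tolerance curve*. By monotonicity, excluding buyers with $w_k=0$ does not change $W_y$. Since $W_y$ is the value of a linear program, both $W_y$ and $\mu$ are continuous, piecewise linear, concave and nondecreasing. Both equal $\omega$ for large $t$.

We use the following inequality [6, 7]. Let $Z\ge0$ be a function of independent variables, and let $Z_k$ be a function of all but the $k$-th. If $0\le Z-Z_k\le1$ for all $k$ and $\sum_k(Z-Z_k)\le Z$, then for $a>0$,
$$\mathbb P[Z\ge \mathbb EZ+a]\le e^{-a^2/(2\mathbb EZ+2a/3)},\qquad \mathbb P[Z\le \mathbb EZ-a]\le e^{-a^2/(2\mathbb EZ)}.\tag{1}$$

This applies to $Z=W_y(t)$. Let $Z_k$ be the same maximum over lotteries that never include buyer $k$. It does not depend on $y_k$. Deleting $k$ from every set of an optimal lottery $\sigma$ does not increase the harm, so $0\le Z-Z_k\le w_kx_k(\sigma)\le1$. The quantities $w_kx_k(\sigma)$ sum to $Z$, as required.

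For the rest of this section, let $m\ge3$ be large enough that
$$\varepsilon:=\sqrt{30\ln m/m}\le 1/2.$$

**Claim 3.2.** There is a function $R(y)\ge0$ with $\mathbb P[R>0]\le m^{-2}$ and $\mathbb ER\le1$ such that
$$|W_y(t)-\mu(t)|<\varepsilon(\mu(t)+m)+R(y)\qquad\text{for all }t\ge0.$$

*Proof.* Choose $0=t_0<\dots<t_J$ with $\mu(t_j)=\mu(0)+j$ for $j<J$, with $\mu(t_J)=\omega$, and with last increment at most $1$. For $t\ge t_J$ we have $W_y(t)=\mu(t)=\omega$. Put
$$a_j=\tfrac\varepsilon2(\mu(t_j)+m),\qquad R=\max_j\big(|W_y(t_j)-\mu(t_j)|-a_j\big)^+.$$
If $a\ge a_j$, then $2\mu(t_j)+2a/3\le5a/\varepsilon$. So (1) gives, for $u\ge0$,
$$\mathbb P[R>u]\le\sum_{j\ge0}2e^{-\varepsilon^2(j+m)/10-\varepsilon u/5}\le\frac{22}{\varepsilon^2}\,m^{-3}e^{-\varepsilon u/5}\le m^{-2}e^{-\varepsilon u/5}.$$
Since $\varepsilon m>3$, this proves both bounds on $R$. Between grid points, monotonicity gives
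$$|W_y(t)-\mu(t)|\le\tfrac\varepsilon2(\mu(t)+1+m)+1+R<\varepsilon(\mu(t)+m)+R.\qquad∎$$

We call $y$ *typical* if $R(y)=0$.

**Claim 3.3.** Consider an informed mechanism with sales vector $x^*$ and volume $m$. Let $H(v)$ be the harm to valuation $v$, averaged over $y$. Then $H$ is nonincreasing, and
$$U(v)=U(0)-\int_0^vH,\qquad \mathbb E_v\,\mu(H(v))\ge w\cdot x^*-2\varepsilon m-1.$$

*Proof.* Let $e(v,y)$ and $u(v,y)$ be the harm and utility of type $(v,y)$. For $v<v'$, the two incentive constraints give
$$(v'-v)\,e(v',y)\le u(v,y)-u(v',y)\le(v'-v)\,e(v,y).$$
Averaging over $y$ yields monotonicity and the integral formula. By Claim 3.2 and the concavity of $\mu$,
$$w\cdot x^*\le\mathbb E\,W_y(e(v,y))\le(1+\varepsilon)\,\mathbb E_v\,\mu(H(v))+\varepsilon m+1.$$
The claim follows because $w\cdot x^*\le m$. ∎

## 4 Characterization of Near-Optimal Marketplaces

### 4.1 Marketplaces That Pay in Service

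The proofs for this subsection and the next are in Appendix A.

**Theorem 4.1 (Metering simulates every mechanism).** There is an absolute constant $C$ with the following property. Consider any informed mechanism with sales vector $x^*$, volume $m\ge2$ and utilities $U$. There is a metered marketplace with at most $K+1$ cohorts, and with sales vector $x$, such that:

- **Buyers:** $x_k\le x_k^*$ for every $k$, and
$$\sum_k(x_k^*-x_k)\le C\,m^{2/3}(\ln m)^{1/3}.$$
- **Users:** in every cohort, every valuation $v$ has expected utility at least $(1-m^{-2})\,U(v)$.

The shortfall depends only on the volume. It does not grow with the number of buyers or the range of the harm, and it holds for every $F$.

The exponent reflects two competing losses. A user's tolerance fluctuates by about $\sqrt m$ points, so each tier needs a safety margin of that size, and $n$ tiers cost about $n\sqrt m$. Restricting the platform to $n$ well-chosen tiers costs about $m/n^2$. The two losses balance at $n\approx m^{1/6}$.

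**Corollary 4.2 (Optimal revenue and volume).**

1. Suppose that an informed mechanism respects budgets and earns revenue $PNm$, with $m\ge2$, at some participation rate. Then a metered marketplace respects budgets and earns a $1-C(\ln m/m)^{1/3}$ fraction of that revenue at its unique participation equilibrium.
2. Suppose that budgets do not bind. Take every $w_k=1$ and define
$$\Phi=\sup\Big\{\mathbb E_v\,\mu(H(v)):H\ge0\text{ nonincreasing},\ \int_0^1H\le\mathcal Q\Big\}.$$
For $\Phi\ge2$, the optimal volume is $\Phi\pm O(\Phi^{2/3}\ln^{1/3}\Phi)$. This holds over informed mechanisms, over mechanisms, and over single metered plans with every $w_k=1$.

Thus the harm function and all the attitudes matter, to first order, only through the curve $\mu$. Under the uniform valuations used for the closed forms in [21], one quota suffices and the constants are small.

**Theorem 4.3 (Uniform valuations).** Let $v$ be uniform on $[0,1]$, take every $w_k=1$, and suppose that $\bar\mu:=\mu(\mathcal Q)\ge2$. No informed mechanism has volume above $\bar\mu$. The plan that gives full service for $\bar\mu-\sqrt{\bar\mu\ln\bar\mu}$ points, and no service otherwise, has volume at least
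$$\bar\mu-\sqrt{\bar\mu\ln\bar\mu}-\sqrt{\bar\mu}.$$

**Comparison with uniform sampling:** At any equilibrium of the rule in [21], all users face one lottery $\sigma$ with full service. This can lose a factor of order $K$. Let $\mathcal Q=1$, let $v$ be uniform, let the $y_k$ be fair bits, and let $h(S;y)=\sum_{k\in S}y_k$. Then $\bar\mu\ge K/2$, so one quota sells at least $K/2-o(K)$.

Now let $s=\sum_kx_k(\sigma)>0$. The harm of $\sigma$ has mean $s/2$ and variance at most $s/4$. A user joins only if this harm is at most $s/4$ or $v\le4/s$. Each event has probability at most $4/s$, so the volume is at most $8$ at every price.

### 4.2 Marketplaces That Pay in Cash

Now replace the service $q\mathcal Q$ by an uncapped payment $T\ge0$, in both mechanisms and metered plans. This is the problem of procuring many items from a seller whose cost is an arbitrary monotone function satisfying Assumption 2.1.

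**Theorem 4.4 (Cash payments).** Consider an informed cash mechanism with sales vector $x^*$, volume $m\ge2$ and expected payment $T^*>0$. There is a metered cash marketplace with at most $K+2$ cohorts whose expected payment is at most $T^*$ and whose sales satisfy the guarantee for buyers in Theorem 4.1.

### 4.3 The Exponent Is Optimal

**Theorem 4.5 (Lower bound).** There are a constant $c>0$ and instances satisfying Assumption 2.1, with payment in service and arbitrarily large $m$, such that an informed mechanism has volume $m$ and every mechanism has volume at most $m-c\,m^{2/3}$.

The proof is in Appendix B. The theorem covers all randomized mechanisms, and hence all ways of splitting users into cohorts. In the worst case, therefore, keeping the attitudes private costs the marketplace $m^{2/3+o(1)}$ sales per user, and metering attains this bound.

**Remark 4.1 (Role of independence).** Let $v=\mathcal Q=1$ and $h(S)=|S|/\tau$, where $\tau\in\{1,\dots,K\}$ and $\mathbb P[\tau\ge j]=1/j$. A platform that observes $\tau$ sells $\mathbb E\tau\ge\ln K$. Suppose instead that $\tau$ is private, and that type $j$ has utility $u_j$ and shares with $e_j$ buyers in expectation. Then $u_{j+1}\ge u_j+e_j(\frac1j-\frac1{j+1})$ and $u_K+e_K/K\le1$. Summing shows that the volume is at most $1$. This is the familiar harmonic gap (compare [8]). Setting every $y_k=\tau$ violates only part 1 of Assumption 2.1, and storing $\tau$ in $y_1$ violates only part 2. So neither part can be dropped from Theorem 4.1.

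**Remark 4.2 (What remains open).** The constant $C$ from our proof is large, and a factor $(\ln m)^{1/3}$ separates our bounds. The lower bound is relative to informed mechanisms, so the gap between metering and the best uninformed mechanism could be smaller. We make no claim about computing the plans efficiently.

## A Proofs for the Upper Bounds

Let $\varepsilon$ be as in Section 3 and put $\eta=302\,\varepsilon^{2/3}$. For Theorems 4.1 and 4.4, we may assume that $m$ is large enough that $\eta\le1/2$. Smaller $m$ are covered by enlarging $C$ and using the *null plan*, which shares nothing and gives full service (or pays no cash).

### A.1 Part 1: Rounding to Robust Tiers

Fix $w\ne0$. For $s\le\omega$, let
$$\kappa(s)=\min\{t\ge0:\mu(t)\ge s\},\qquad h_y(s)=\min\{h(\sigma;y):w\cdot x(\sigma)\ge s\}.$$
The function $\kappa$ is convex, nondecreasing and piecewise linear, and it vanishes for $s\le0$. Let $z$ be its right derivative, and define the margin $\delta(s)=2\varepsilon(s+m)$.

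If $y$ is typical, $s>0$ and $s+\delta(s)\le\omega$, then
$$\kappa(s-\delta(s))\le h_y(s)\le\kappa(s+\delta(s)).\tag{2}$$
Indeed, at $t=\kappa(s+\delta(s))$, Claim 3.2 gives $W_y(t)>(1-\varepsilon)(s+\delta(s))-\varepsilon m\ge s$. If $t=\kappa(s-\delta(s))$ is positive, then $\mu(t)=s-\delta(s)$, and the same claim gives $W_y(t)<s$.

A *cutoff schedule* is a nonincreasing function $\theta:(0,\bar s]\to[0,1]$ with finitely many values, where $0\le\bar s\le\omega$. It asks users with $v\le\theta(s)$ to supply the $s$-th point. Its *yield* is
$$Y(\theta)=\int_0^{\bar s}F(\theta(s))\,ds.$$
The next lemma turns any schedule into tiers with safety margins. A small loss of yield pays for both the rounding and the margins.

**Lemma A.1.** Let $\theta$ be a cutoff schedule and let $\psi:[0,1]\to[0,1]$ be nondecreasing. There are tiers $0=s_0<\dots<s_r$, with $s_j+\delta(s_j)<\omega$ for $j\ge1$, and cutoffs $1\ge\theta_1\ge\dots\ge\theta_r\ge0$ with the following properties. Put $\kappa_0^\pm=0$ and $\kappa_j^\pm=\kappa(s_j\pm\delta(s_j))$ for $j\ge1$. Then
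$$\sum_{j\ge1}(s_j-s_{j-1})F(\theta_j)\ge(1-\eta)Y(\theta)-\eta m.\tag{3}$$
Moreover, for every $\lambda>0$, with $j=\#\{i:\psi(\theta_i)\ge\lambda\}$,
$$\lambda\kappa_j^++\sum_{i>j}\psi(\theta_i)(\kappa_i^+-\kappa_{i-1}^-)\le\int_0^{\bar s}\min\{\lambda,\psi(\theta(s))\}\,z(s)\,ds.\tag{4}$$

*Proof.* Write $\Gamma_\lambda(\theta)$ for the right side of (4). We first shrink the schedule to create slack. We then round it, and charge the rounding error and the margins to the slack. The construction does not depend on $\lambda$.

**Step 1: Creating slack.** Let $\bar s'=(1-\eta)\bar s-\eta m$. If $\bar s'\le0$, take $r=0$. Otherwise define
$$\theta'(s)=\theta\Big(\frac{s+\eta m}{1-\eta}\Big),\qquad 0<s\le\bar s'.$$
A change of variables gives $Y(\theta')\ge(1-\eta)Y(\theta)-\eta m$. Since $\bar s-\bar s'=\eta(\bar s+m)$, we also have $s+\delta(s)<\omega$ for $s\le\bar s'$.

Let $g(t)$ and $p(t)$ be the lengths of $\{s:\psi(\theta(s))>t\}$ and $\{s:\psi(\theta'(s))>t\}$. Both are nonincreasing, and $p=((1-\eta)g-\eta m)^+$. By Fubini's theorem,
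$$\Gamma_\lambda(\theta)=\int_0^\lambda\kappa(g(t))\,dt,\qquad\Gamma_\lambda(\theta')=\int_0^\lambda\kappa(p(t))\,dt.$$

Define $\zeta(0)=0$ and $\zeta(s)=(s+m)\,z(s+\delta(s))$ for $0<s\le\bar s'$. This function is nondecreasing. Put
$$\Lambda=\int_0^\lambda\zeta(p(t))\,dt.$$
Wherever $p>0$ we have $g-p\ge\eta(p+m)$, so convexity gives
$$\kappa(g)-\kappa(p)\ge\kappa(g)-\kappa(p+\delta(p))\ge(\eta-2\varepsilon)\,\zeta(p).$$
Therefore
$$\Gamma_\lambda(\theta')\le\Gamma_\lambda(\theta)-(\eta-2\varepsilon)\Lambda.\tag{5}$$

Below, $\tau$ ranges over $\frac12,\frac14,\frac18,\dots$. By monotonicity, $\tau\zeta(p(\tau))\le2\int_{\tau/2}^\tau\zeta(p(t))\,dt$. Hence
$$\sum_{\tau<\lambda}\tau\,\zeta(p(\tau))\le2\Lambda.\tag{6}$$

**Step 2: Rounding.** Let $n=\lceil\varepsilon^{-1/3}\rceil$ and $a=\psi\circ\theta'$. The *band* $I_\tau=\{s:\tau<a(s)\le2\tau\}$ is an interval contained in $(0,p(\tau)]$. Only finitely many bands are nonempty.

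The functions $s$, $z(s)$ and $a(s)$ are monotone. So we can cut $I_\tau$ into at most $3n$ intervals, called *cells*, on which they vary by at most
$$p(\tau)/n,\qquad z(p(\tau))/n,\qquad\tau/n,$$
respectively. The interval where $a=0$ is one further cell. We discard cells of length zero.

On each cell, consider the average of the planar vector $(\psi(\theta'(s)),F(\theta'(s)))$. By Carathéodory's theorem [15], it is a convex combination of at most three of the vector's values on that cell. So we can replace $\theta'$ there by a nonincreasing function that takes at most three of its values and preserves the integrals of both $\psi\circ\theta'$ and $F\circ\theta'$.

The result is a cutoff schedule $\hat\theta$. Let its pieces be $(s_{j-1},s_j]$, with values $\theta_j$. Since $Y(\hat\theta)=Y(\theta')$, inequality (3) holds. Each band $I_\tau$ contributes at most $9n$ tiers, and each of these satisfies
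$$s_j\le p(\tau),\qquad\tau<\psi(\theta_j)\le2\tau.\tag{7}$$

**Step 3: The rounding error.** Let $f=\min\{\lambda,\psi\circ\hat\theta\}-\min\{\lambda,a\}$. It vanishes on bands with $\tau\ge\lambda$ and on the cell where $a=0$. On a band with $\tau<\lambda$ we have $|f|\le\tau/n$.

Suppose that $a\le\lambda$ throughout a cell of such a band, or that $a\ge\lambda$ throughout it. Then $f$ integrates to zero on the cell, so we may subtract a constant from $z$. This gives
$$\Big|\int_{\text{cell}}fz\Big|\le\frac{p(\tau)}n\cdot\frac\tau n\cdot\frac{z(p(\tau))}n.$$
At most one cell is of neither kind, and it contributes at most $\tau\,p(\tau)\,z(p(\tau))/n^2$. The band therefore contributes at most $4\tau\zeta(p(\tau))/n^2$. By (6),
$$\Gamma_\lambda(\hat\theta)\le\Gamma_\lambda(\theta')+8\Lambda/n^2.\tag{8}$$

**Step 4: The margins.** With $j$ as in the statement,
$$\Gamma_\lambda(\hat\theta)=\lambda\kappa(s_j)+\sum_{i>j}\psi(\theta_i)\big(\kappa(s_i)-\kappa(s_{i-1})\big).$$
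By convexity, $|\kappa_i^\pm-\kappa(s_i)|\le2\varepsilon\zeta(s_i)$. So the left side of (4) exceeds $\Gamma_\lambda(\hat\theta)$ by at most
$$2\varepsilon\lambda\,\zeta(s_j)+4\varepsilon\sum_{i>j}\psi(\theta_i)\,\zeta(s_i).$$

If $j\ge1$, tier $j$ lies in a band with $\tau\ge\lambda/2$, so $s_j\le p(\lambda/2)$. The first term is thus at most $4\varepsilon\Lambda$. The nonzero summands of the second term come from bands with $\tau<\lambda$. By (6) and (7), that term is at most
$$4\varepsilon\sum_{\tau<\lambda}9n\cdot2\tau\,\zeta(p(\tau))\le144\,n\varepsilon\Lambda.$$

Finally, $\varepsilon^{-1/3}\le n\le2\varepsilon^{-1/3}$ gives
$$8/n^2+144\,n\varepsilon+4\varepsilon\le300\,\varepsilon^{2/3}\le\eta-2\varepsilon.$$
Together with (5) and (8), this proves (4). ∎

### A.2 Part 2: One Plan for Each Vector of Points

Fix the informed mechanism of Theorem 4.1 or Theorem 4.4, and put $L=3\eta m=O(m^{2/3}\ln^{1/3}m)$. Claim 3.3 applies in both cases, because its proof does not use the cap on service.

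**Lemma A.2.** Let $w\in[0,1]^K$ be nonzero.

1. With service, some metered plan with points $w$ has $w\cdot x>w\cdot x^*-L$ and gives every valuation $v$ expected utility at least $(1-m^{-2})U(v)$.
2. With cash, for every $\nu\ge0$, some metered plan with points $w$ has sales $x$ and expected payment $\bar T$ satisfying $w\cdot x-\nu\bar T>w\cdot x^*-\nu T^*-L$.

*Proof.* **Step 1: A schedule.** Let $\bar s=\lfloor\mu(H(0))\rfloor\le K$. For $\ell=1,\dots,\bar s$, the set $E_\ell=\{v:\mu(H(v))\ge\ell\}$ is an interval containing $0$. Choose $v_\ell\in E_\ell$ with $F(v_\ell)\ge\mathbb P[v\in E_\ell]-1/K$. The intervals are nested, so we can take $v_\ell$ nonincreasing in $\ell$. Define $\theta(s)=v_{\lceil s\rceil}$. By Claim 3.3,
$$Y(\theta)\ge\mathbb E\lfloor\mu(H(v))\rfloor-1\ge w\cdot x^*-2\varepsilon m-3.$$
Let $G(v)$ be the length of $\{s:\theta(s)\ge v\}$. Then $G(v)\le\mu(H(v))$, and so
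$$\kappa(G(v))\le H(v).\tag{9}$$

**Step 2: Incentives.** Apply Lemma A.1 with $\psi(v)=v$ for service, and with $\psi(v)=vF(v)$ for cash. Give tier $i$ a reward $T_i$, measured in utility, with increments
$$T_i-T_{i-1}=\theta_i(\kappa_i^+-\kappa_{i-1}^-)\ge0.$$
Let $j(v)=\#\{i:\theta_i\ge v\}$. For typical $y$ and $1\le i\le j(v)$, inequality (2) gives
$$T_i-T_{i-1}\ge v\big(h_y(s_i)-h_y(s_{i-1})\big).$$
So a typical user's utility is nondecreasing along tiers $0,\dots,j(v)$. By (3),
$$\mathbb E\,s_{j(v)}\ge X:=(1-\eta)(w\cdot x^*-2\varepsilon m-3)-\eta m.$$
Note that $X\le m$ and $X-1>w\cdot x^*-L$.

**Step 3: Service.** Set $T_r=\mathcal Q$ and $q_i=T_i/\mathcal Q$. Taking $\lambda=2$ in (4), and using (9) and Claim 3.3,
$$\mathcal Q-T_0\le\int_0^1\kappa(G(t))\,dt\le U(0)-U(1)\le\mathcal Q.$$
So all service levels lie in $[0,1]$, and every user has nonnegative utility.

A user with $v=0$ obtains $\mathcal Q$. For $v>0$, take $\lambda=v$ in (4). A typical user obtains at least
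$$T_{j(v)}-v\kappa^+_{j(v)}\ge\mathcal Q-\int_0^v\kappa(G(t))\,dt\ge U(0)-\int_0^vH=U(v).$$
This proves the utility guarantee. A typical user also chooses tier $j(v)$ or higher. Since $v$ and $y$ are independent,
$$w\cdot x\ge(1-m^{-2})X^+\ge X-1.$$

**Step 4: Cash.** Set $T_0=0$. Taking $\lambda=2$ in (4), and then using Fubini's theorem, (9) and Claim 3.3,
$$\begin{aligned}\mathbb E\,T_{j(v)}&\le\int_0^{\bar s}\theta(s)F(\theta(s))\,z(s)\,ds\\&=\mathbb E\Big[v\,\kappa(G(v))+\int_v^1\kappa(G(t))\,dt\Big]\le\mathbb E\big[vH(v)+U(v)\big]=T^*.\end{aligned}$$

Users may climb above tier $j(v)$, which now costs the platform money. To handle this, call $s_i-\nu T_i$ the *net value* of tier $i$. Delete every tier whose net value is below that of an earlier tier. The remaining net values are nonnegative and nondecreasing.

A typical user chooses at least the last remaining tier with index at most $j(v)$. The net value of that tier is at least $s_{j(v)}-\nu T_{j(v)}$. Hence
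$$w\cdot x-\nu\bar T\ge(1-m^{-2})(X-\nu T^*)^+\ge X-1-\nu T^*.\qquad∎$$

### A.3 Part 3: The Main Theorems

**Proof of Theorem 4.1.** Let $A=\{k:x_k^*>0\}$. Consider all metered plans whose points vanish outside $A$ and that meet the guarantee for users. Let $\mathcal X\subseteq\mathbb R^A$ be the convex hull of their sales vectors. The null plan shows that $0\in\mathcal X$. Define the nonempty open convex set
$$\mathcal O=\Big\{x\in\mathbb R^A:x_k<x_k^*\text{ for all }k\in A,\ \ \sum_{k\in A}(x_k^*-x_k)<L\Big\}.$$

Suppose that $\mathcal X$ and $\mathcal O$ are disjoint. By the separation theorem, some $c\ne0$ satisfies
$$c\cdot x\le\inf_{x'\in\mathcal O}c\cdot x'=c\cdot x^*-L\,\big(\max_kc_k\big)^+\qquad\text{for all }x\in\mathcal X.\tag{10}$$
If $\max_kc_k\le0$, the right side is negative, which contradicts $0\in\mathcal X$. Otherwise, scale $c$ so that $\max_kc_k=1$, and apply Lemma A.2 with $w=c^+$. The resulting plan sells nothing to buyers with $c_k\le0$. Hence
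$$c\cdot x=w\cdot x>w\cdot x^*-L\ge c\cdot x^*-L,$$
which contradicts (10).

So $\mathcal X\cap\mathcal O$ contains a point. By Carathéodory's theorem, it is a convex combination of the sales vectors of at most $K+1$ plans. Use the coefficients as cohort sizes. ∎

**Proof of Theorem 4.4.** Let $\mathcal X$ now be the convex hull of the pairs $(x,\bar T)$ of all metered cash plans whose points vanish outside $A$. Suppose that it is disjoint from $\mathcal O\times(-\infty,T^*)$. A separating functional is bounded below on the latter set, so it has the form $c\cdot x-\nu\bar T$ with $\nu\ge0$ and $(c,\nu)\ne0$. On $\mathcal X$ it is at most
$$c\cdot x^*-\nu T^*-L\,\big(\max_kc_k\big)^+.$$
If $\max_kc_k\le0$, this bound is negative, and the null plan violates it. Otherwise, scale so that $\max_kc_k=1$. Then the plan from part 2 of Lemma A.2 with $w=c^+$ violates it. So the sets intersect, and Carathéodory's theorem gives at most $K+2$ cohorts. ∎

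**Proof of Corollary 4.2.** Part 1 follows from Claim 3.1 and Theorem 4.1.

For part 2, take any $H$ that is feasible for $\Phi$. Give type $(v,y)$ a lottery of least harm among those attaining $W_y(H(v))$. Since $W_y$ is strictly increasing until it reaches $K$, this harm is $e(v,y)=\min\{H(v),h_y(K)\}$, which is nonincreasing in $v$. Give the type service worth
$$v\,e(v,y)+\int_v^1e(t,y)\,dt\le\int_0^1H\le\mathcal Q.$$
This is an informed mechanism with volume $\mathbb E\,\mu(H(v))$. So the informed optimum is at least $\Phi$. By Claim 3.3 it is at most $\Phi+O(\sqrt{\Phi\ln\Phi})$. Lemma A.2 with every $w_k=1$ gives the required single plan, and every plan is a mechanism. ∎

**Proof of Theorem 4.3.** In an informed mechanism, the incentive constraints in the proof of Claim 3.3 give $\int_0^1e(v,y)\,dv\le\mathcal Q$ for each $y$. By the concavity of $W_y$, the volume is at most $\mathbb E\,W_y(\mathcal Q)=\bar\mu$.

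Let $s=\bar\mu-\sqrt{\bar\mu\ln\bar\mu}$. By (1), we have $W_y(\mathcal Q)\ge s$ with probability at least $1-\bar\mu^{-1/2}$. Every such user accepts the quota, because $v\le1$. The volume is therefore at least $(1-\bar\mu^{-1/2})s\ge s-\sqrt{\bar\mu}$. ∎

## B Proof for the Lower Bound

### B.1 Part 1: The Instance and the Informed Mechanism

Let $n$ be a large multiple of $4$ and let $M=n^6$. The buyers form disjoint blocks $A_1,\dots,A_n$. Define
$$m_j=|A_j|=M+jn^5,\qquad b_j=m_j^2/M,\qquad z_j=2m_j/M\in(2,4].$$
The attitudes are independent fair bits, and $h(S;y)=f(S)+\sum_{k\in S}y_k$, where
$$f(S)=\begin{cases}0&\text{if }S=\emptyset,\\ b_j-m_j/2&\text{if }\emptyset\ne S\subseteq A_j,\\ 5K&\text{if }S\text{ meets at least two blocks.}\end{cases}$$
The valuation is $v_i=(n+1-i)/n$ with probability $\pi_i=z_i/\sum_jz_j$, for $i=1,\dots,n$. The benefit is $\mathcal Q=\frac1n\sum_ib_i$. Assumption 2.1 holds. Put
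$$m^\circ=\sum_i\pi_im_i,\qquad\xi(y)=\max_j\Big|\sum_{k\in A_j}y_k-\frac{m_j}2\Big|.$$
Then $\xi\le M<b_i$, and $\mathbb E\xi\le(\sum_jm_j/4)^{1/2}\le n^{7/2}$. Also, $|h(A_i;y)-b_i|\le\xi$.

The informed platform offers the outside option and $n$ others. Let $e_0=0$ and $e_i=b_i-\xi$, so that $e_i$ increases in $i$. Option $i$ shares $A_i$ with probability $e_i/h(A_i;y)$, and so has harm $e_i$. It provides service worth
$$\sum_{j\le i}v_j(e_j-e_{j-1})\le\frac1n\sum_{j=1}^ne_j\le\mathcal Q.$$
Option $i$ is optimal for valuation $v_i$. Its volume is at least $m_i(b_i-\xi)/(b_i+\xi)\ge m_i-2\xi$, because $b_i\ge m_i$. The informed volume $m$ therefore satisfies
$$m^\circ-2n^{7/2}\le m\le2n^6.\tag{11}$$

### B.2 Part 2: Every Mechanism Loses

Fix any mechanism, and let $u(v,y)$ be its utility function. Let $V_i$, $H_i$ and $U_i$ be the expected volume, harm and utility of valuation $v_i$. We show that the mechanism either moves valuations away from their own blocks or leaves them extra utility.

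Measure the distance of a set from block $i$ by
$$d_i(S)=\begin{cases}\min\{1,\ |A_i\setminus S|/n^4\}&\text{if }S\subseteq A_i,\\1&\text{otherwise.}\end{cases}$$
Let $S_i$ be the random set shared by valuation $v_i$, and let $\rho_i=\mathbb E\,d_i(S_i)$. Then
$$\mathbb P[S_i\not\subseteq A_i]\le\rho_i,\qquad\mathbb E|A_i\setminus S_i|\le\rho_im_i.\tag{12}$$

**Claim B.1.** For every $i$, we have $z_iV_i-H_i\le b_i+n^{7/2}-n^4\rho_i$.

*Proof.* It suffices to show that $z_i|S|-h(S;y)\le b_i+\xi-n^4d_i(S)$ for all $S$ and $y$. If $S$ is empty or meets two blocks, the left side is at most $0$ and the right side is positive.

Otherwise $S$ lies in one block $A_j$. Let $d=|A_j\setminus S|$. Then $h(S;y)\ge b_j-\xi-d$, and $z_im_j-b_j=b_i-(i-j)^2n^4$. Since $z_i>2$,
$$z_i|S|-h(S;y)\le b_i+\xi-(i-j)^2n^4-d\le b_i+\xi-n^4d_i(S).\qquad∎$$

For $i<n$, define the extra utility
$$D_i=U_{i+1}-U_i-H_i/n.$$
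It is nonnegative, because type $(v_{i+1},y)$ can report $(v_i,y)$.

**Claim B.2.** If $\rho_i,\rho_{i+1}\le1/144$, then $D_i\ge v_{i+1}n^3/9$.

*Proof.* Let $\beta=n^{-3}$. Draw $y$, and obtain $y^+$ by changing each zero in $A_{i+1}$ to a one independently with probability $\beta$. The likelihood ratio of the law of $y^+$ to the law of $y$ has second moment $(1+\beta^2)^{m_{i+1}}\le e^2$.

Let $S^+$ be the set shared by type $(v_{i+1},y^+)$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E|A_{i+1}\setminus S^+|\le e\sqrt{\rho_{i+1}}\;m_{i+1}\le m_{i+1}/4.$$
So $S^+\cap A_{i+1}$ contains at least $m_{i+1}/4$ ones of $y^+$ in expectation. Given $y^+$, each one in $A_{i+1}$ came from a zero with probability $\beta/(1+\beta)\ge\beta/2$. Type $(v_{i+1},y)$ can report $(v_{i+1},y^+)$, and hence
$$U_{i+1}\ge\mathbb E\,u(v_{i+1},y^+)+v_{i+1}\beta m_{i+1}/8.$$

In turn, type $(v_{i+1},y^+)$ can report $(v_i,y)$. By (12), the changed coordinates add at most $\beta\,\mathbb E|S_i\cap A_{i+1}|\le\beta m_{i+1}/144$ to her expected harm. Hence
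$$\mathbb E\,u(v_{i+1},y^+)\ge U_i+H_i/n-v_{i+1}\beta m_{i+1}/144.$$
Add the two inequalities, and use $\beta m_{i+1}\ge n^3$ and $\frac18-\frac1{144}\ge\frac19$. ∎

**Proof of Theorem 4.5.** We have $U_1\ge0$ and $U_n+H_n/n\le\mathcal Q$. Summing the definitions of the $D_i$ gives
$$\sum_{i<n}D_i\le\frac1n\sum_{i=1}^n(b_i-H_i).$$
Since $z_im_i=2b_i$, Claim B.1 then yields
$$\frac1n\sum_iz_i(m_i-V_i)\ge\sum_{i<n}D_i+n^3\sum_i\rho_i-n^{7/2}.\tag{13}$$

Consider the $n/4$ disjoint pairs $(i,i+1)$ with $i$ odd and $i+1\le n/2$. Each has $v_{i+1}\ge1/2$. By Claim B.2, each satisfies
$$D_i+n^3(\rho_i+\rho_{i+1})\ge n^3/144.$$
So the right side of (13) is at least $n^4/576-n^{7/2}$, which is positive for large $n$. Since $\sum_jz_j\le4n$,
$$m^\circ-\sum_i\pi_iV_i\ge\frac14\Big(\frac{n^4}{576}-n^{7/2}\Big).$$
By (11), the volume of the mechanism falls short of $m$ by at least $n^4/2304-3n^{7/2}$. Because $m=\Theta(n^6)$, this is at least $c\,m^{2/3}$ for an absolute constant $c>0$ and all large $n$. ∎
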